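\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\arraystretch}{1.55}
\newcommand{\chg}{\ (\dagger)}

\title{Packet Latency in Adversarial Multiple Access Channels:\\
Short Proofs and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bounds on queue size and packet latency that Anantharamu, Chlebus, Kowalski and Rokicki gave for ten deterministic broadcast algorithms.
The setting is a multiple access channel with $n\ge 2$ stations and a leaky-bucket adversary whose injection and jamming rates sum to less than~$1$.
Two of the algorithms also need a timeout matched to the adversary's bursts of jamming.
We replace the ten analyses by one elementary lemma and three short applications of it.
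Of the twenty-four published bounds, fifteen follow as printed.
The other nine are false as printed; we give counterexamples, and the same argument proves corrected versions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the worst-case performance of deterministic broadcasting in a multiple access channel.
An adversary injects packets into $n$ stations at rate~$\rho$ and jams rounds at rate~$\lambda$, in both cases with burstiness~$\beta$.
The main result of Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} gives explicit bounds on the queues and packet latency of ten algorithms when $\rho+\lambda<1$.
It consists of the twenty-four entries of their Tables~1 and~2, which they state as Theorems~1--10.

The proofs in~\cite{ACKR} take the algorithms one at a time.
They typically describe a worst-case scenario without bursts, sum geometric series, and add the effect of a burst at the end.
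The work is then repeated for channels with jamming.
This paper gives a self-contained proof that needs none of these steps.

\paragraph{The method and the results.}

One quantity, the \emph{excess}, records how far the adversary is ahead of its two rates.
Lemma~\ref{lem:main} turns an inequality about a single trip of the token into a bound for the whole execution, with bursts and jamming included.
For eight of the algorithms we apply it to the number of queued packets.
For the other two we apply it to this number less a discount that depends on the order of the stations.

Tables~\ref{tab:clear} and~\ref{tab:jam} list the resulting bounds, where
\[
\delta=1-\rho-\lambda\ ,\qquad r=\frac{\rho}{1-\lambda}\ ,\qquad \ell=\lceil\log_2 n\rceil\ .
\]
The fifteen unmarked entries are exactly those of~\cite{ACKR}.
The nine entries marked~$(\dagger)$ are weaker than the printed ones, because the printed ones are false.
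There are three reasons.
\begin{enumerate}
\item
The latency of SRR for $\rho\le 1/(2+\ell)$ is printed as $3\beta(2+\ell)$.
At $\rho=1/(2+\ell)$ it is not even $O(\beta\ell)$.
We prove the printed bound for $\rho\le 1/(2+2\ell)$.
\item
The latency of MBTF is printed with $1+\rho-\rho^2$ in place of $1+\rho-\rho^2/2$.
The latter is the best coefficient possible in a bound of this form.
The coefficient for C-MBTF, which is printed as $1+r-r(\rho+2\lambda)$ in our notation, is replaced in the same way.
\item
Seven entries for channels with jamming do not allow for a burst of jammed rounds.
Their last terms are printed as $\beta$, $\frac{\beta(1+r)}{1-\lambda}$ and $\frac{\beta(1-\lambda)}{\delta}$, where we have $(1+r)\beta$, $\frac{2\beta(1+r)}{1-\lambda}$ and $\frac{2\beta}{\delta}$, respectively.
We also recover five of these seven as printed when $n$ is large enough in terms of $(\rho,\lambda,\beta)$.
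\end{enumerate}
The counterexamples follow the respective proofs and are not used in them.
The remarks on tightness in~\cite{ACKR} are not part of its theorems, and we address only the one on the latency of MBTF.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Queues & Latency & Injection & Proved\\
\hline\hline
OF-RRW & $\frac{2\rho}{1-\rho}n+\beta$ & $\frac{2}{1-\rho}n+\beta(1+\rho)$ & $\rho<1$ & Thm~\ref{thm:phase}\\ \hline
RRW & $\frac{2\rho}{1-\rho}n+\beta$ & $\frac{2-\rho}{(1-\rho)^2}n+\frac{\beta}{1-\rho}$ & $\rho<1$ & Thm~\ref{thm:phase}\\ \hline
OF-SRR & $\frac{4\rho}{1-\rho}n+\beta$ & $\frac{4}{1-\rho}n+\beta(1+\rho)$ & $\rho<1$ & Thm~\ref{thm:phase}\\ \hline
SRR & $\frac{4\rho}{1-\rho}n+\beta$ & $\frac{4-2\rho}{(1-\rho)^2}n+\frac{\beta}{1-\rho}$ & $\rho<1$ & Thm~\ref{thm:phase}\\ \hline
OF-SRR & $2\beta$ & $2\beta(2+\ell)$ & $\rho\le\frac{1}{2+\ell}$ & Thm~\ref{thm:search}\\ \hline
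SRR & $2\beta$ & $(2+\ell)((1+\ell)\beta+3)\chg$ & $\rho\le\frac{1}{2+\ell}$ & Thm~\ref{thm:search}\\ \hline
MBTF & $\rho(1+\rho)n^2+\beta$ & $\frac{1+\rho-\rho^2/2}{1-\rho}n^2+\frac{\beta}{1-\rho}\chg$ & $\rho<1$ & Thm~\ref{thm:mbtf}\\ \hline
\end{tabular}
\caption{\label{tab:clear}Upper bounds for $n\ge2$ stations without jamming.}
\end{table}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Queues & Latency & Proved\\
\hline\hline
OF-JRRW$(J)$ & $\frac{2(\beta+1)}{\delta}n+\beta$ & $\frac{2(\beta+1)}{(1-\lambda)\delta}n+\frac{2\beta(1+r)}{1-\lambda}\chg$ & Cor~\ref{cor:timeout}\\ \hline
JRRW$(J)$ & $\frac{2(\beta+1)}{\delta}n+\beta$ & $\frac{2(\beta+1)}{(1-\lambda)\delta^2}n+\frac{\beta(1-\lambda)}{\delta}$ & Cor~\ref{cor:timeout}\\ \hline
OFC-RRW & $\frac{2\rho}{\delta}n+(1+r)\beta\chg$ & $\frac{2}{\delta}n+\frac{2\beta(1+r)}{1-\lambda}\chg$ & Cor~\ref{cor:control}\\ \hline
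C-RRW & $\frac{2\rho}{\delta}n+(1+r)\beta\chg$ & $\frac{2(1-\lambda)}{\delta^2}n+\frac{2\beta}{\delta}\chg$ & Cor~\ref{cor:control}\\ \hline
C-MBTF & $r(1+r)n^2+(1+r)\beta\chg$ & $\frac{1+r-r^2/2}{\delta}n^2+\frac{2\beta}{\delta}\chg$ & Cor~\ref{cor:control}\\ \hline
\end{tabular}
\caption{\label{tab:jam}Upper bounds for $n\ge2$ stations with jamming, when $\rho+\lambda<1$.
In the first two rows, at most $J$ consecutive rounds are jammed and $J\le\beta/(1-\lambda)$.}
\end{table}

\paragraph{Previous work on these algorithms.}

Chlebus, Kowalski and Rokicki introduced RRW and SRR in~\cite{CKR12}, where the threshold $1/(2+2\ell)$ already appears.
They introduced MBTF in~\cite{CKR09} and proved it stable at injection rate~$1$.
The other seven algorithms come from~\cite{ACKR}.
The idea of trading a station's queue length against its position on a list underlies the analyses of MBTF in~\cite{ACKR,CKR09}, and Bie\'nkowski et al.~\cite{BJKK} used related thresholds for another algorithm.
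Our potential for latency is a form of this idea.
Aldawsari et al.~\cite{ACK} described the adversary by a bucket variable and analyzed RRW and SRR under individual injection rates; for general adversaries they quote the bounds of~\cite{ACKR}.
We know of no earlier source for the potential that bounds the queues in Theorem~\ref{thm:mbtf}, or for the counterexamples.

\paragraph{Related work.}

Measuring burstiness by the backlog of a constant-rate server, as the excess does, is standard in the network calculus of Cruz~\cite{Cruz}.
In the language of polling systems, RRW is exhaustive service, and OF-RRW is the globally gated service of Boxma et al.~\cite{BLY}.
Altman et al.~\cite{AFRS} derived pathwise bounds for polling systems under Cruz's constraints, assuming that each cycle serves at least the work present at its start.
Theorem~\ref{thm:phase} rests on the same assumption and should be seen as their approach, carried out with the constants needed here.

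\paragraph{Organization of the paper.}

Section~\ref{sec:preliminaries} gives the model and the lemma, and Section~\ref{sec:review} describes the algorithms.
Sections~\ref{sec:phase} and~\ref{sec:mbtf} contain the three theorems.
Sections~\ref{sec:timeout} and~\ref{sec:control} substitute the parameters for channels with jamming, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{The channel.}

There are $n\ge2$ stations, named $0,\dots,n-1$, each with an initially empty first-in-first-out queue.
A round is either \emph{jammed} or \emph{clear}.
A message carries at most one packet, and it is \emph{heard} when it is the only one transmitted in a clear round.
A round is \emph{void} if no message is heard in it, and \emph{idle} if it is clear and no packet is heard in it.
The injections of a round come after its transmissions.

Rounds are numbered from~$1$, time~$t$ is the end of round~$t$, and $(s,t]$ consists of the rounds $s+1,\dots,t$.
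We write $a(s,t)$, $h(s,t)$ and $c(s,t)$ for the numbers of injected packets, heard packets and clear rounds in $(s,t]$, and omit the arguments when they are $(s,t)$.
The number of packets queued at time~$t$ is $Q(t)$, so $Q(t)=Q(s)+a-h$.
\emph{Latency} counts the rounds from a packet's injection until it is heard, both ends included.

\paragraph{The adversary.}

In any $t$ consecutive rounds, the adversary injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\gamma$ rounds, where $\rho>0$ and $\beta\ge1$ is an integer.
The two models of~\cite{ACKR} are $\lambda=\gamma=0$ (\emph{without jamming}) and $\lambda>0$, $\gamma=\beta$ (\emph{with jamming}).
We always assume $\rho+\lambda<1$, so that $r<1$ and $\delta=(1-r)(1-\lambda)>0$.

\paragraph{The excess.}

Define
\[
W(t)=\max_{0\le s\le t}\bigl[a(s,t)-\rho(t-s)\bigr]\ ,\qquad
Z(t)=\max_{0\le s\le t}\bigl[(1-\lambda)(t-s)-c(s,t)\bigr]\ .
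\]
The constraints on the adversary give $0\le W\le\beta$ and $0\le Z\le\gamma$.
So the \emph{excess} $E=W+rZ$ lies between $0$ and $\beta+r\gamma$.
Extending the intervals that attain $W(s)$ and $Z(s)$ to time~$t$ shows that $a-\rho(t-s)\le W(t)-W(s)$ and
\begin{equation}
\label{eqn:time}
(1-\lambda)(t-s)-c\le Z(t)-Z(s)\ .
\end{equation}
Adding $r$ times the second inequality to the first gives
\begin{equation}
\label{eqn:excess}
E(s)+a\le E(t)+rc\ .
\end{equation}

\begin{lemma}
\label{lem:main}
\emph{(a)} Let an execution be divided into consecutive stages, let $F$ be a function of time with $F(0)=0$, and let $K\ge0$.
If every completed stage $(s,t]$ satisfies
\begin{equation}
\label{eqn:stage}
F(t)-a+rc\le\max\{F(s),K\}\ ,
\end{equation}
then $F\le K+E$ at the start of every stage.

\emph{(b)} If an interval $(s,t]$ and a number $L$ satisfy $c\le L+E(s)+a$, then $t-s\le(L+\beta+\gamma)/\delta$.
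\end{lemma}

\begin{proof}
(a) By induction, the right side of~\eqref{eqn:stage} is at most $K+E(s)$.
Then $F(t)\le K+E(t)$ by~\eqref{eqn:excess}.

(b) By~\eqref{eqn:excess}, $(1-r)c\le L+\beta+r\gamma$.
By~\eqref{eqn:time}, $\delta(t-s)\le(1-r)(c+\gamma)\le L+\beta+\gamma$.
\end{proof}

\section{A Review of the Algorithms}
\label{sec:review}

\paragraph{Round-robin algorithms.}

A token visits the stations in the order of their names, and each full tour is a \emph{phase}.
The holder sends packets until it has none.
In RRW, one silent round then passes the token on.
In C-RRW, a control message replaces this silence, so a void round must be jammed and is simply repeated.
In JRRW$(J)$, the holder stays silent for the rest of the visit.\footnote{This is how we read~\cite{ACKR}, whose count of $n(J+1)$ void rounds per phase requires it. If a holder could resume after pausing, one injection every $J+1$ rounds would keep the token in place forever.}
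The token moves after $J+1$ consecutive void rounds, counted from the latest heard packet or token move.
This algorithm is used only when at most $J$ consecutive rounds are jammed, so a transmitting holder never loses the token.

\paragraph{Binary search.}

Algorithm SRR needs collision detection and no jamming.
A phase processes the interval of names $[0,n-1]$.
Processing an interval starts with a \emph{test}, in which all its stations that have packets transmit.
Silence finishes the interval.
If a packet is heard, then its sender continues until it has none, and one silent round finishes the interval.
After a collision, the lower half and then the upper half are processed recursively.

\paragraph{Old-go-first versions.}

Algorithms OF-RRW, OFC-RRW, OF-JRRW$(J)$ and OF-SRR act like the four above, except that a packet is ignored during the phase of its injection.

\paragraph{Moving big stations to the front.}

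Algorithm MBTF keeps the stations on a list with positions $1,\dots,n$.
A station is \emph{big} if it has at least $n$ packets.
In a \emph{pass}, the token visits positions $1,2,\dots$ for one clear round each, and a visited station sends one packet if it has any.
If the sender is big, then it is \emph{discovered}: it moves to the front of the list and the pass ends.
Such a pass is \emph{big}.
A pass that visits all $n$ positions without a discovery is \emph{small}.
Note that no station is big at the start of a small pass.
Algorithm C-MBTF replaces silence by control messages and repeats jammed rounds.

\paragraph{A common structure.}

We speak of a \emph{phase algorithm with overhead~$V$} when a phase has at most $V$ idle rounds and cannot end before all the packets queued at its start have been heard.
Algorithms RRW and C-RRW have overhead~$n$, and JRRW$(J)$ has overhead $n(J+1)$.
Algorithm SRR has overhead~$2n$, since each test accounts for one idle round and the tests of a phase form a full binary tree with at most $n$ leaves.
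The old-go-first versions have the same overheads.

\section{Phase Algorithms}
\label{sec:phase}

\subsection{Arbitrary rates}

One theorem covers the eight phase algorithms.

\begin{theorem}
\label{thm:phase}
If $\rho+\lambda<1$, then a phase algorithm with overhead $V$ has queues and latency at most
\[
\frac{r(2-r)}{1-r}\,V+\beta+r\gamma
\qquad\text{and}\qquad
\frac1\delta\Bigl(\frac{2-r}{1-r}\,V+\beta+\gamma\Bigr)\ ,
\]
respectively.
An old-go-first version also has latency at most $\frac{2V}{\delta}+\frac{(1+r)(\beta+\gamma)}{1-\lambda}$.
\end{theorem}

\begin{proof}
Let $K=rV/(1-r)$.
A phase $(s,t]$ has $c\le h+V$ and $h\ge Q(s)$, so
\[
Q(t)-a+rc\le Q(s)-(1-r)h+rV\le rQ(s)+(1-r)K\ .
\]
By Lemma~\ref{lem:main}(a), $Q(s)\le K+E(s)$ whenever a phase starts at time~$s$.
At any time $t$ in this phase, \eqref{eqn:excess} gives $Q(t)\le K+E(t)+rc-h\le K+rV+\beta+r\gamma$, which is the bound on queues.

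A packet injected in this phase is heard by the end of the next one.
If $(s,t]$ has $I$ idle rounds, then $c=I+h\le I+Q(s)+a$, so Lemma~\ref{lem:main}(b) gives
\begin{equation}
\label{eqn:idle}
t-s\le (K+I+\beta+\gamma)/\delta\ .
\end{equation}
Within two phases $I\le2V$.
This shows that phases end and proves the first bound on latency.

For an old-go-first version, let the two phases be $(s,u]$ and $(u,t]$.
Then
\[
c(s,u)\le V+Q(s)\le\frac{V}{1-r}+E(s)\ ,\qquad
c(u,t)\le V+a(s,u)\le V+r\,c(s,u)+E(u)-E(s)\ .
\]
Hence $c(s,t)\le\frac{2V}{1-r}+rE(s)+E(u)$.
Since $rE(s)-Z(s)\le r\beta$ and $E(u)+Z(t)\le\beta+r\gamma+\gamma$, inequality~\eqref{eqn:time} gives $(1-\lambda)(t-s)\le\frac{2V}{1-r}+(1+r)(\beta+\gamma)$.
\end{proof}

Taking $\lambda=\gamma=0$, with $V=n$ or $V=2n$, gives the first four rows of Table~\ref{tab:clear}.

\subsection{Small rates with collision detection}

When there are few packets, the overhead of a search can be charged to them.

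\begin{theorem}
\label{thm:search}
If there is no jamming and $\rho\le1/(2+\ell)$, then SRR and OF-SRR have at most $\beta+1\le2\beta$ packets queued.
The latency of OF-SRR is at most $2\beta(2+\ell)$, and that of SRR is at most
\[
\frac{(1+\ell)(\beta+\rho)+2}{1-\rho(1+\ell)}\le(2+\ell)\bigl((1+\ell)\beta+3\bigr)\ .
\]
If moreover $\rho\le1/(2+2\ell)$, then the latency of SRR is at most $3\beta(2+\ell)$.
\end{theorem}

\begin{proof}
Collisions occur on at most $\ell$ levels of the search tree.
The intervals on one level are disjoint, and an interval with a collision yields at least two heard packets before it is finished.
So a phase has at most $\ell h/2$ collisions.
An initial part of a phase has at most $\ell(h/2+1)$, as at most one tested interval per level is unfinished.
There is one initial test, and each collision creates two more.
Therefore $c\le(1+\ell)h+1$ for a phase, and $c\le(1+\ell)h+1+2\ell$ for an initial part.

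A phase $(s,t]$ with $h\ge1$ thus has $\rho c\le h$, while one with $h=0$ has $Q(s)=0$ and $c=1$.
Lemma~\ref{lem:main}(a) with $K=\rho$ gives $Q(s)\le\rho+E(s)$ at the start of every phase.
At a time $t$ in the phase,
\[
Q(t)\le\rho+\beta+\rho c-h\le\beta+\rho(2+2\ell)<\beta+2\ .
\]
By integrality, $Q(t)\le\beta+1$ and $Q(s)\le\beta$.
So a phase of OF-SRR lasts at most $\beta(2+\ell)$ rounds, and a packet waits at most two phases.
For SRR, two consecutive phases satisfy $c\le(1+\ell)h+2$ and $h\le Q(s)+a\le\rho+\beta+\rho c$.
Solving for $c$ gives the stated fraction.
If $\rho\le1/(2+2\ell)$, then it is at most $2(1+\ell)\beta+5\le3\beta(2+\ell)$.
\end{proof}

The last bound fails at $\rho=1/(2+\ell)$, contrary to~\cite[Theorem~4]{ACKR}.
Take $\beta=4$, $d\ge3$ and $n=2^\ell$ with $\ell\ge2^d(2d+1)$.
Call the $2^d$ intervals at depth~$d$ \emph{blocks}.
The adversary gives one packet to each of the first two stations of every block.
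It does so in round~$1$ for the first block, and in the round that finishes the preceding block for every other one.
In round~$1$ it also injects a packet~$p$ into station $n-1$.

In the second phase, every test above depth~$d$ is then a collision, and each block but the last takes $2(\ell-d)+3$ rounds.
A time interval in which $k+1$ pairs are injected has at least $k(2\ell-2d+3)$ rounds and at most $2k+3$ injections.
This exceeds the rate by at most $3+k(2d+1)/(2+\ell)\le4$ packets, so the strategy is legal.
Packet~$p$ waits at least $(2^d-1)(2\ell-2d+3)$ rounds.
For $d=3$ this is $14\ell-21>3\beta(2+\ell)$, and letting $d$ grow rules out any bound $O(\beta\ell)$.

\section{Algorithms That Move Big Stations to the Front}
\label{sec:mbtf}

Define the \emph{reserve} of a station with $q$ packets at position~$i$ to be $\min\{q,n-i\}$.
For $0\le m\le n$, let $R_m$ be the sum of the $m$ largest reserves.
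The idle rounds of a big pass are paid for by a growth of the reserves.

\begin{lemma}
\label{lem:reserve}
A big pass does not decrease $R_m$.
If it has $h\le m$, then it increases $R_m$ by at least $c-h$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, since $h\ge1$.
The discovered station starts at position~$c$ and ends with reserve $n-1$.
Call the other $h-1$ senders \emph{early}.
Each of them loses one packet and moves back one place, so its reserve drops by at most~$1$.
Every station that is not early starts either empty or at a position at least~$c$.
Its reserve is thus at most $n-c$ at the start, and does not drop.

Let $S$ be a set of $m$ stations attaining $R_m$ at the start.
Suppose that some member of $S$ is not early, as must happen when $h\le m$.
Replace it by the discovered station, or keep $S$ if that station is in $S$ already.
The sum of reserves grows by at least $(c-1)-(h-1)=c-h\ge0$.
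If all members are early, replace the hindmost one, whose reserve is at most $n-m$.
The sum grows by at least $(m-1)-(m-1)=0$.
\end{proof}

\begin{theorem}
\label{thm:mbtf}
If $\rho+\lambda<1$, then C-MBTF has queues and latency at most
\[
rn^2+r^2n(n-1)+\beta+r\gamma
\qquad\text{and}\qquad
\frac{(1+r-r^2/2)\,n^2+\beta+\gamma}{\delta}\ ,
\]
respectively.
The same holds for MBTF without jamming.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:main}(a) twice, with passes as stages.

For the queues, take $m=\lfloor rn\rfloor$, $F=Q-rR_m$ and $K=rn(n-1)$.
A big pass satisfies~\eqref{eqn:stage} provided that $h+r(R_m(t)-R_m(s))\ge rc$.
This follows from Lemma~\ref{lem:reserve}: the left side is at least $h+r(c-h)$ when $h\le m$, and at least $h>rn$ otherwise.

In a small pass, the positions are fixed and every queue starts with some $q\le n-1$ packets.
Apart from injections, it shrinks to at most $\theta q$, where $\theta=1-\frac1{n-1}$.
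Fix a set attaining $R_m(s)$.
A station contributes $q-r\min\{q,n-i\}$ to $F(s)$ if it is in the set, and $q$ otherwise.
Both functions of $q$ are convex, vanish at~$0$, and have slopes in $[0,1]$.
So each contribution ends at most $\theta$ times its initial value plus the injections into the station.
Choosing the best set anew at time~$t$ can only lower~$F$.
Hence
\[
F(t)-a+rn\le\theta F(s)+rn=\theta F(s)+(1-\theta)K\ ,
\]
which gives~\eqref{eqn:stage}.
At any time $t$ in a pass starting at~$s$, we now obtain from~\eqref{eqn:excess} that
\[
Q(t)\le F(s)+rR_m(s)+a\le K+r^2n(n-1)+rn+E(t)\ .
\]
This is the bound on queues.

For latency, take $K'=(r-r^2/2)n^2$ and the potential
\[
P=Q-R_n=\sum_{i=1}^n\max\{0,\,q_i+i-n\}\ ,
\]
where $q_i$ is the queue length at position~$i$.
A big pass has $P(t)-a\le P(s)-c$, by Lemma~\ref{lem:reserve} with $m=n$.
A small pass has $P(t)-a\le P(s)-k$, where $k$ is the number of positive terms of $P(s)$.
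This gives~\eqref{eqn:stage} except for a small pass with $k<rn$.
There the $i$th term is at most $i-1$, so
\[
P(s)-k\le(n-2)+(n-3)+\dots+(n-1-k)\le x\,(n-1-x/2)
\]
for $x=k$ and for $x=n$, and hence for $x=rn$ by concavity.
That is, $P(s)-k+rn\le K'$, and \eqref{eqn:stage} holds again.
So $P\le K'+E$ at the start of every pass.

Let a packet be injected in a pass starting at~$s$.
Let $t>s$ be the end of any pass, up to the one in which the packet is heard.
If the packet is still queued when a later small pass starts, then at most $n-2$ packets precede it, and every small pass removes the head of its queue.
So $(s,t]$ includes at most $n$ small passes, and at least $c-n^2$ of its clear rounds belong to big passes.
Summing over the passes gives
\[
0\le P(t)\le K'+E(s)+a-(c-n^2)\ ,
\]
and Lemma~\ref{lem:main}(b) with $L=n^2+K'$ completes the proof.
\end{proof}

Taking $\lambda=\gamma=0$ gives the last row of Table~\ref{tab:clear}.
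We show next that its coefficient $1+\rho-\rho^2/2$ cannot be lowered, which refutes the latency bound of~\cite[Theorem~5]{ACKR}.
Fix $\rho\in(0,1)$, let $n$ be large, and put $\beta=3n$ and $k=\lfloor\rho n\rfloor-1$.
The adversary proceeds in three steps.
\begin{enumerate}
\item
At the end of each pass it adds to the last $k$ stations as many packets as it can, up to $k+1$ in total, without making any of them big.
A pass removes at most $k$ packets, so at the end $t_0$ of some pass each of these stations has $n-1$.
Let $p$ be the last packet of the last station.
\item
Still in round $t_0$, it adds one packet at each of the positions $n-k+1,\dots,n-1$.
\item
At each time $t_0+\lceil in/\rho\rceil$, for $i\ge1$, it gives a \emph{batch} of $n$ packets to the station then at position $n-1$.
\end{enumerate}
On any interval, each step exceeds the rate by at most $n$ packets, so the strategy is legal.

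Let $p$ be heard in round $t_0+D$.
The last station is never big, so this takes $n-1$ small passes.
Step~2 causes big passes of lengths $n-k+1,\dots,n-1$, which total $(\rho-\rho^2/2)n^2-O(n)$ rounds.
At least $\rho D/n-2$ batches precede the final small pass, and each adds at least $n-1$ further rounds before that pass.
Indeed, a batch that makes its station big causes a big pass of length $n-1$, and a batch given to a big station causes $n$ extra passes of length~$1$.
Therefore
\[
D\ge(1+\rho-\rho^2/2)\,n^2+\frac{n-1}{n}\,\rho D-O(n)\ ,
\qquad\text{so}\qquad
D\ge\frac{1+\rho-\rho^2/2}{1-\rho}\,n^2-O(n)\ .
\]

\section{Non-adaptive Algorithms with Jamming}
\label{sec:timeout}

From now on $\gamma=\beta$.
Theorem~\ref{thm:phase} covers any timeout $J$ that bounds the number of consecutive jammed rounds.
Bounds that do not mention $J$ also need a cap on it, and we use the same one as the proof of~\cite[Theorem~6]{ACKR}.

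\begin{corollary}
\label{cor:timeout}
If $\rho+\lambda<1$, at most $J$ consecutive rounds are jammed, and $J\le\beta/(1-\lambda)$, then OF-JRRW$(J)$ and JRRW$(J)$ satisfy the bounds in Table~\ref{tab:jam}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:phase} with $V=nw$, where $w=\frac{\beta+1}{1-\lambda}\ge J+1$, so that $\frac{V}{1-r}=\frac{(\beta+1)n}{\delta}$.
The latency of OF-JRRW$(J)$ is immediate.
The bound on queues follows from $r(2-r)\le1$ and $r\beta\le V$.
In JRRW$(J)$, no idle round precedes a packet within the visit in which it is heard, so we may use~\eqref{eqn:idle} with $I\le2V-w$.
Since $w\ge\beta(1+\lambda)$, the latency is at most $\frac{2(\beta+1)n}{\delta^2}+\frac{\beta(1-\lambda)}{\delta}$.
\end{proof}

The latency printed for OF-JRRW$(J)$ in~\cite[Theorem~6]{ACKR} also follows for large~$n$, because $J+1\le w-\frac{\lambda}{1-\lambda}$ leaves slack linear in~$n$.
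It does not hold in general.
Take $n=2$, $\rho=\frac12$ and $J=\beta=20$, so that the printed bound tends to $198$ as $\lambda\to0$.
Inject a packet into station~$0$ in every even round.
A phase of length $T$ is followed by one of length at least $42+\lfloor T/2\rfloor$, so some phase has at least $83$ rounds.
Give $18$ more packets to station~$0$ in its last round.
In the next phase, inject a packet $p$ into station~$1$ in the first round, and jam the first $20$ rounds.
This phase lasts at least $20+41+18+42=121$ rounds.
After it, at least $60$ packets and $21$ silent rounds precede~$p$, so $p$ waits more than $200$ rounds.

\section{Adaptive Algorithms with Jamming}
\label{sec:control}

\begin{corollary}
\label{cor:control}
If $\rho+\lambda<1$, then OFC-RRW, C-RRW and C-MBTF satisfy the bounds in Table~\ref{tab:jam}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:phase} with $V=n$, using $2-r\le2$ and $\frac1{1-r}=\frac{1-\lambda}{\delta}$, and Theorem~\ref{thm:mbtf}, using $n-1\le n$.
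\end{proof}

The two estimates in this proof discard terms linear in~$n$.
So the three queue bounds and the latency of C-RRW hold as printed in~\cite[Theorems~8--10]{ACKR} once $n$ is large in terms of $(\rho,\lambda,\beta)$.
None of the six printed bounds holds in general.
Fix $n$, take $\rho=\lambda=\frac14$, and let $\beta$ grow.
The printed bounds are then $\beta+O(1)$ for queues and at most $\frac{16}{9}\beta+O(1)$ for latency.
Let the adversary jam the first $\beta$ rounds, inject $\beta$ packets in round~$1$, and inject one packet in each round divisible by~$4$.
Under any algorithm $Q(\beta)=\beta+\lfloor\beta/4\rfloor$, and some packet from round~$1$ is not heard before round~$2\beta$.

\section{Conclusion}
\label{sec:conclusion}

All the upper bounds above come from checking inequality~\eqref{eqn:stage} on a single phase or pass.
This proves the fifteen entries of~\cite{ACKR} that are true as printed, and corrected forms of the other nine.
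We have not determined the exact order of the latency of SRR at rate $1/(2+\ell)$, which is $O(\beta\ell^2)$ but not $O(\beta\ell)$.

\end{document}
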